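# Almost linear complexity of cone complementarity problems with $H_+$-matrices and spectrahedral blocks of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study complementarity problems whose $n$ unknowns are vectors in $\mathbb R^d$, coupled by an $H_+$-matrix $A$ with $m$ nonzero entries. Each unknown lies in its own cone, given by a strictly feasible linear matrix inequality of order $s$. For fixed $d$, $s$ and $\delta>0$, we prove that a randomized method solves the linear problem in $m^{1+\delta}$ real arithmetic operations, up to powers of the logarithms of the accuracy and the conditioning. Neither symmetry of $A$ nor any property of its graph is assumed. A blockwise monotone, $\psi$-Lipschitz nonlinear term multiplies the cost by $O(1+\psi^2\|\langle A\rangle^{-1}\|_\infty^2)$, where $\langle A\rangle$ is the comparison matrix.

**Keywords:** cone complementarity problem; $H_+$-matrix; matrix splitting; second-order cone; computational complexity

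**Mathematics Subject Classification:** 65F10, 90C33, 68Q25

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, let $K_i\subset\mathbb R^d$ be closed convex cones with dual cones $K_i^*$, and let $\phi_i:\mathbb R^d\to\mathbb R^d$. The cone complementarity problem asks for $z_1,\dots,z_n\in\mathbb R^d$ such that

$$z_i\in K_i,\qquad r_i=\sum_j a_{ij}z_j+\phi_i(z_i)\in K_i^*,\qquad z_i\cdot r_i=0\qquad(1\le i\le n).$$

It is a case of the variational inequality

$$z\in K=K_1\times\dots\times K_n,\qquad \langle Az+\phi(z),\,y-z\rangle\ge0\quad\text{for all }y\in K, \tag{1.1}$$

in which the convex sets $K_i$ need not be cones. For $d=1$ this is the weakly nonlinear complementarity problem. For $d\ge2$ it includes vector-valued obstacle problems and problems over second-order and semidefinite cones.

Modulus-based matrix splitting methods were introduced by Bai [2] and accelerated in [3, 4]. Chen, Lin and Dong [1] studied the accelerated method for $H_+$-matrices and monotone scalar $\phi_i$, without the smallness condition imposed on $\phi$ in [4]. They ask how the parameter matrix should be chosen, and refer to work on the same question for second-order cones [5]. Behind this lies a question about complexity: can a complementarity problem with an $H_+$-matrix be solved about as cheaply as a linear system with that matrix? Such linear systems can be solved in nearly linear time [8–10].

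For $d=1$ and graph Laplacians the answer is positive, by Chen, Peng and Wang [12] and by the convex flow algorithm of [13]. For symmetric $M$-matrices, Vladu [14] reduced the number of interior point steps to about $n^{1/3}$. These results concern scalar unknowns. For cones, interior point methods [6] need about $\sqrt n$ linear solves, which gives about $m\sqrt n$ operations in the symmetric case [11]. Faster methods, such as [15], restrict the graph of $A$. To our knowledge, no almost linear bound was known even for the three-dimensional second-order cone and a general symmetric diagonally dominant matrix.

We prove an $m^{1+\delta}$ bound for all $H_+$-matrices and strictly feasible spectrahedral sets of fixed size. A monotone Lipschitz term is allowed at the price of a factor that is mesh independent in standard discretizations. The proof has three parts:

- A splitting of a nonsymmetric Laplacian that confines its skew part to a small graph.
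- A nested iteration whose iterates have almost linear total squared movement.
- A representation of the eliminated nonlinear equations whose cost is controlled by that movement.

We use several earlier ideas. Forests attached to a small core come from Spielman and Teng [8] and Mądry [16], and were applied to scalar constraints in [12]. Enlarging the symmetric part of a directed Laplacian is the partial symmetrization of [17]. Anchored iteration is due to Halpern [18]. Updating only the quantities that have moved is standard in interior point methods [15, 19].

Section 2 collects the preliminaries. The results are proved in Section 3 and illustrated in Section 4. Section 5 contains the conclusions.

## 2. Preliminaries

Scalar matrices act blockwise on vectors with entries in $\mathbb R^d$, and matrices indexed by a subset are padded with zeros. For a positive semidefinite $P$, put
$$|x|_P=\langle Px,x\rangle^{1/2},\qquad |b|_P^*=\sup\{\langle b,x\rangle:|x|_P\le1\}.$$
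The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix.

Throughout, $\Gamma\ge2$ is a known bound for the dimension and the data, and $\varepsilon\in(0,1)$ is the accuracy. Constants may depend on $d,s,\delta$, and $\tilde O$ also hides powers of $\log(\Gamma/\varepsilon)$. We count real arithmetic operations, including square roots and logarithms.

A set $Z\subset\mathbb R^d$ is *admissible* if it is given as $\{y:\mathcal A(y)\succeq0\}$, with $\mathcal A$ an affine map into the symmetric matrices of order $s$, together with a point $e$ such that

- $\mathcal A(e)\succ0$ and $|e|\le\Gamma$;
- $Z$ contains the ball of radius $1/\Gamma$ about $e$.

Orthants, second-order cones, semidefinite cones and balls are examples.

An *Eulerian Laplacian* is a matrix $(Lx)_v=\sum_{v'}w_{vv'}(x_v-x_{v'})$ with nonnegative arc weights, such that the incoming and outgoing weights agree at every vertex. Give the edge $e=\{v,v'\}$ the weight $w_e=w_{vv'}+w_{v'v}$. The symmetric part $S$ and skew part $\Theta$ of $L$ satisfy

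$$|x|_S^2=\frac12\sum_e w_e|x_v-x_{v'}|^2,\qquad \langle\Theta x,y\rangle=\frac12\sum_{v,v'}w_{vv'}(x_v\cdot y_{v'}-x_{v'}\cdot y_v). \tag{2.1}$$

The algorithms in Lemmas 2.1 and 2.3 are randomized. Their failure probability can be made smaller than any fixed constant.

**Lemma 2.1.** [10] *Let $M$ be a nonsingular $M$-matrix with $m$ nonzero entries, and let the entries of $M$ and $M^{-1}$ be bounded by $\Gamma$. A vector $v$ with $\frac12\le(Mv)_i\le\frac32$ for all $i$ can be computed in $\tilde O(m)$ operations.*

**Lemma 2.2.** [20] *In a connected weighted graph with $m$ edges, one can find in $\tilde O(m)$ operations a spanning tree with $\sum_ew_e\varrho_e=\tilde O(m)$. Here $\varrho_e$ is the resistance $\sum_a1/w_a$ of the tree path joining the ends of $e$.*

**Lemma 2.3.** [9] *Let $L$ be a connected Eulerian Laplacian with $n$ vertices and $m$ arcs, and let the nonzero eigenvalues of $S$ have ratios at most $\Gamma^{O(1)}$. In $\tilde O(m)$ operations one can compute an Eulerian Laplacian $\tilde L$ with $\tilde O(n)$ arcs such that $|\langle(L-\tilde L)x,y\rangle|\le\frac12|x|_S|y|_S$ for all $x,y$.*

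We use the basic theory of self-concordant functions [6, 7]. Local norms are those defined by the Hessian. At local distance $r\le1/4$, Hessians agree within a factor $1+O(r)$. If the gradient at a point has dual local norm $r\le1/4$, the minimizer is within local distance $2r$. Partial minimization preserves self-concordance.

**Lemma 2.4.** [6, 7] *Let $Z$ be admissible and contained in a ball of radius $\Gamma$. Then $B=-\log\det\mathcal A$ is self-concordant. Its unit local balls lie in $Z$, its gradient has dual local norm at most $\sqrt s$, and*
$$\nabla B(y)\cdot(y'-y)\le s\qquad(y\in\operatorname{int}Z,\ y'\in Z).$$
*In $\tilde O(1)$ damped Newton steps from $e$, one finds $\bar e$ such that $y\mapsto\nabla B(\bar e)\cdot y$ has oscillation $O(1)$ on $Z$.*

We also need bounds for higher derivatives.

**Lemma 2.5.** *Let $f(y,z)$ be the sum of a convex quadratic and of barriers as in Lemma 2.4 with weights at least $1$. Assume that $\nabla^2f\succ0$ and that every block of $z$ carries a barrier. Then $G(y)=\min_zf(y,z)$ satisfies*
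$$|D^lG(y)[x,\dots,x]|\le c_l\,|x|_{\nabla^2G(y)}^l\qquad(l\ge3),$$
*where $c_l$ depends only on $l$.*

*Proof.* Put $X=\mathcal A(y)^{-1/2}D\mathcal A[x]\mathcal A(y)^{-1/2}$. The $l$-th derivative of $-\log\det\mathcal A$ in the direction $x$ has modulus $(l-1)!\,|\operatorname{tr}X^l|\le(l-1)!\,(\operatorname{tr}X^2)^{l/2}$. This bound passes to sums with weights at least $1$. By polarization, the multilinear norms of $D^lf$ in the local norm are bounded in terms of $l$.

Let $z(y)$ be the minimizer. At a given point $(y,z(y))$, a block triangular linear change of variables makes $\nabla^2f$ the identity and preserves the form of the minimization. Repeated differentiation of $\nabla_zf(y,z(y))=0$ expresses $D^lz$ by finitely many compositions of derivatives of $f$ and lower derivatives of $z$. Induction bounds $D^lz$, and hence $D^lG$, independently of the dimension. ∎

## 3. New results

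The main result is the following.

**Theorem 3.6.** *Fix $d$, $s$ and $\delta>0$. Let $A$ be an $H_+$-matrix with $m$ nonzero entries, let the sets $K_i$ be admissible, and let each $\phi_i$ be monotone and $\psi$-Lipschitz on $\mathbb R^d$. Assume that $\Gamma$ bounds $n$, $\psi$, $|\phi(0)|$ and the entries of $A$ and $\langle A\rangle^{-1}$. Then a randomized method finds, with probability at least $3/4$, a vector within Euclidean distance $\varepsilon$ of the solution of (1.1). It uses at most*
$$C\big(1+\psi^2\|\langle A\rangle^{-1}\|_\infty^2\big)\,m^{1+\delta}\log^C(\Gamma/\varepsilon)$$
*operations and evaluations of the $\phi_i$, where $C=C(d,s,\delta)$.*

Most of the work goes into a special case.

**Theorem 3.7.** *Fix $d$, $s$ and $\delta>0$. Let $L$ be a connected Eulerian Laplacian on $V$ with $m$ arcs, and let the nonzero eigenvalues of $S$ lie in $[1/\Gamma,\Gamma]$. Let $Z=\prod_{v\in V}Z_v$, where each $Z_v$ is admissible and contained in a ball of radius $\Gamma$, and let $|q|\le\Gamma$. Suppose that $u^*\in Z$ satisfies $\langle Lu^*+q,u-u^*\rangle\ge0$ for all $u\in Z$. Then a vector $\hat u$ with $|\hat u-u^*|_S\le\varepsilon$ can be computed in $\tilde O(m^{1+\delta})$ operations, with any fixed success probability below $1$.*

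Put $k=\lceil m^{\delta/8}\rceil$ and $\eta=1/k$, where we may take $\delta\le1$. We may also assume that $m$ exceeds any prescribed constant times any prescribed power of $\log(\Gamma/\varepsilon)$. Otherwise the ordinary path-following method [6] already has the required cost.

### 3.1. The splitting

**Lemma 3.8.** *Let $L$ be as in Lemma 2.3. In $\tilde O(km)$ operations one can construct*

- *a spanning forest $F$ with root set $V'$, such that each component of $F-V'$ has at most $k$ vertices;*
- *a symmetric Laplacian $T^\circ$ whose graph is $F$;*
- *a connected Eulerian Laplacian $L'$ on $V'$ with $\tilde O(m/k)$ arcs and symmetric part $S'$,*

*such that $P=T^\circ+S'$ and the matrix $R$ defined by $T^\circ+L'=L+P+R$ satisfy*
$$S\preceq P\preceq CkS,\qquad |\langle Rx,y\rangle|\le\tfrac14|x|_P|y|_P. \tag{3.1}$$

*Proof.* Take the tree of Lemma 2.2, root it, and give each vertex the weight $\sum_{e\ni v}(1+w_e\varrho_e)$. Working upward, mark a vertex when it and its still attached descendants have total weight greater than $k$, and detach them. Mark the root as well, and close the marked set under lowest common ancestors. The resulting set $V'$ is a single vertex or has size $\tilde O(m/k)$.

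Each component $U$ of the tree minus $V'$ has weight at most $k$ and is adjacent to at most two vertices of $V'$. If there are two, call the tree path between them the spine. For a spine edge $a$, let $W_a$ be the total weight of the edges that meet $U$ and whose tree paths contain $a$. Delete a spine edge $a_0$ for which $W_a$ is smallest. Then
$$W_{a_0}\sum_{a\in\text{spine}}\frac1{w_a}\le\sum_{a\in\text{spine}}\frac{W_a}{w_a}\le\sum_{e\text{ meets }U}w_e\varrho_e\le k. \tag{3.2}$$
Delete also the tree edges with both ends in $V'$. This gives $F$. Write $\bar v$ for the root of $v$.

Route each edge $e=\{v,v'\}$ as follows. If its ends lie in the same component of $F-V'$, use the path in $F$. Otherwise go from $v$ to $\bar v$ in $F$, jump to $\bar v'$, and continue to $v'$ in $F$.

The route meets $U$ only if $e$ does. Its edges meeting $U$ lie on the old tree path of $e$, unless that path contains $a_0$, in which case they may also lie on the spine. Let $\varrho_{e,U}$ be the resistance of these edges. By (3.2), $\sum_ew_e\varrho_{e,U}\le2k$.

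Let $\ell_e^F(x)$ be the sum of $|x_v-x_{v'}|$ over the forest edges of the route, and let $\ell_e(x)$ include the jump. Define $|x|_Y^2=k\sum_{\{v,v'\}=a\in F}w_a|x_v-x_{v'}|^2$. Each route meets at most two components $U$, so the Cauchy–Schwarz inequality gives
$$\sum_ew_e\ell_e^F(x)^2\le4|x|_Y^2. \tag{3.3}$$

Contracting each tree of $F$ to its root gives an Eulerian Laplacian $L_c=S_c+\Theta_c$. Let $\tilde S+\tilde\Theta$ be its sparsifier from Lemma 2.3, and put $P^\circ=Y+\tilde S$. Since $\frac12S_c\preceq\tilde S\preceq\frac32S_c$, (3.3) yields
$$\sum_ew_e\ell_e(x)^2\le8|x|_{P^\circ}^2,\qquad S\preceq4P^\circ.$$
Moreover, $Y\preceq2kS$ and $S_c\preceq2S+4Y$, so $P^\circ\preceq CkS$.

We turn to the skew part. The sum of $x_v\cdot y_{v'}-x_{v'}\cdot y_v$ around a closed walk is unchanged when constants are added to $x$ and $y$. Apply this to an arc and its route, with $x$ and $y$ normalized to vanish at the first vertex. Replacing the arc by its route changes that sum by at most $2\ell_e(x)\ell_e(y)$.

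After all arcs are replaced, the flow is still a circulation. Each forest edge is a bridge of the new graph, so its net flow is zero. Only the jumps contribute, and they give $\Theta_c$. By (2.1),
$$|\langle(\Theta-\Theta_c)x,y\rangle|\le\sum_ew_e\ell_e(x)\ell_e(y)\le8|x|_{P^\circ}|y|_{P^\circ}.$$
Thus the bilinear form of $R=\tilde\Theta-\Theta-S$ has norm at most $1+8+4=13$ with respect to $P^\circ$. Take $T^\circ=52Y$ and $L'=52\tilde S+\tilde\Theta$. The latter is a positive combination of the sparsifier and its transpose, so it is Eulerian. ∎

Starting with $L_0=L$ and $V_0=V$, apply the lemma repeatedly with the same $k$. Denote the objects obtained from $L_j$ by $F_j,T_j,P_j,R_j,V_{j+1},L_{j+1}$. After $J=O(1/\delta)$ steps, $V_J$ is a single vertex, and
$$k^j|V_j|=\tilde O(m)\qquad(j<J). \tag{3.4}$$
Lemma 2.3 applies at every step. Indeed, contraction neither decreases the smallest nonzero eigenvalue of $S$ nor increases its trace, and the remaining operations change $S$ by constant factors.

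Put
$$A_j=T_0+\dots+T_{j-1}+L_j,\qquad \Sigma_j=\tfrac12(A_j+A_j^{\mathsf T}),\qquad T=A_J.$$
Then $T$ is the symmetric Laplacian of a spanning tree, and
$$A_{j+1}=A_j+P_j+R_j,\qquad P_j\preceq\Sigma_{j+1},\qquad \Sigma_j\preceq\Sigma_{j+1}\preceq Ck\Sigma_j. \tag{3.5}$$

### 3.2. The nonlinear problem on the tree

Let $B_v$ be the barrier of $Z_v$, and let $B(u)=\sum_vB_v(u_v)$. The state of the method is a function
$$g(u)=\sum_v\big(\omega_vB_v(u_v)+a_v\cdot u_v\big),\qquad 1\le\omega_v\le2.$$
The *current point* $u$ is the exact minimizer of $\frac12|u|_T^2+g(u)$. We store $g$, but not $u$.

The state changes by *updates*. An update adds one of the following functions to $g$:

1. $-\tau B_v$, where $0\le\tau\le\eta/s$;
2. a linear function of $u_v$ with oscillation at most $\eta$ on $Z_v$;
3. $f\cdot(u_v-u_{v'})$, where $\{v,v'\}$ is an edge of weight $t$ in $T$ and $|f|^2/t\le\eta^2$.

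In each case the added gradient has dual local norm $O(\eta)$. Hence $u$ moves by $O(\eta)$ in the local norm, and all Hessians change by factors $1+O(\eta)$.

Let $p$ be a large integer constant. A quantity is called *negligible* if it is at most $m^{-c}$, where $c$ can be made as large as we wish by increasing $p$. Negligible errors will be multiplied only by powers of $m$ whose exponents do not depend on $p$.

**Clusters.** A cluster is a set of terms of $\frac12|u|_T^2+g(u)$ with a root vertex. We begin with the clusters $C_0(v)$, each consisting of the term of $g$ at $v$. Suppose that $C_j(v)$ is defined for $v\in V_j$.

- For each component $U$ of $F_j-V_{j+1}$, form a cluster from the children $C_j(v)$, $v\in U$, and the edges of $F_j$ meeting $U$. Its root is the root of $U$ in $F_j$.
- For $v\in V_{j+1}$, form $C_{j+1}(v)$ by uniting $C_j(v)$ with all these new clusters rooted at $v$. Do this in rounds, uniting at most $k$ clusters at a time.

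The clusters made at this stage have *level* $j$, and we give the $C_0(v)$ level $0$. There are $O(|V_j|)$ clusters of level $j$. The whole hierarchy has depth $h=O(1)$, and each cluster has at most $k$ children.

For a cluster $c$, let $G_c(y)$ be the minimum of the sum of its terms when the root has the value $y$. Write $u_c$ for the current value at the root. The other variables of $c$ occur in no term outside $c$, so $u$ attains $G_c(u_c)$.

Lemma 2.5 applies to $G_c$. Its Hessian is the Hessian of the sum of its terms, taken along the minimizing extension. Dropping terms gives the following property.

(N) The map from the root value of $c$ to the minimizing root value of a child is nonexpansive in the Riemannian metrics defined by the Hessians of their functions $G$.

**Models.** Let $\lambda$ be a sufficiently large multiple of $h$. A *model* of $G_c$ with centre $y_c$ consists of a matrix $H_c\succ0$ and a function $\tilde G_c$ on $\mathbb R^d$, described by $O(1)$ numbers, such that

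- $\nabla^2\tilde G_c$ is everywhere within a factor $1+O(\eta)$ of $H_c$;
- $\tilde G_c-G_c$ and its first two derivatives are negligible, in the norm of $H_c$, on the ball $|y-y_c|_{H_c}\le\lambda\eta$.

To *evaluate* $c$ at $y$, minimize the sum of the models of its children and its own edge terms, with root value $y$. There are $O(k)$ unknowns, and the Hessian is within a factor $1+O(\eta)$ of a known constant matrix. Start from the minimizer of the quadratic parts and apply the chord method. This gives negligible error in $\tilde O(k^3)$ operations. The clusters $C_0(v)$ are evaluated directly.

To *build* a model with centre $y$, evaluate $c$ on a fixed unisolvent pattern in the ball of radius $\eta$ about $y$, measured by the previous matrix $H_c$. Interpolate by a polynomial of degree $p$, and let the new $H_c$ be its Hessian at $y$. Cut off its terms of degree at least three smoothly between the radii $\lambda\eta$ and $2\lambda\eta$.

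To *visit* $c$ at $y$, build a model with centre $y$ and evaluate $c$ at $y$. Then visit each child $c'$ at its computed root value if either

- $c'$ is *touched*, meaning that it contains a term changed by the present update; or
- that value is farther than $\eta$ from $y_{c'}$ in the norm of $H_{c'}$.

After an update, rebuild the $O(1)$ touched clusters at their old centres, from the bottom up. Then visit the top cluster at the minimizer of its model.

**Lemma 3.9.** *Suppose that all models are initially centred at the current point. Then they remain models, and $|u_c-y_c|_{H_c}=O(h\eta)$ at all times. Evaluation from the top down defines a vector $\hat u$ for which $|\hat u-u|_T$ is negligible. Reading one block of $\hat u$ costs $\tilde O(k^3)$ operations. So does each update and each visit, apart from the further visits it causes.*

*Proof.* Suppose first that, in every evaluation, the exact minimizing root values of the children lie in the balls of their models. The model objective then has negligible gradient at the exact minimizer. Its minimizer and minimum therefore have negligible errors.

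By Lemma 2.5, $G_c$ differs from its Taylor polynomial of degree $p$ by $O(\eta^{p+1})$ on the ball of radius $2\lambda\eta$. Interpolation on a fixed pattern multiplies errors by a constant, and two differentiations multiply them by $O(\eta^{-2})$. Thus the error of a new model is at most $k^{O(1)}$ times the sum of $\eta^{p+1}$ and the errors of its children. The exponent is independent of $p$, so all errors are $O(k^{O(h)-p})$. They do not accumulate in time, because an old model of $c$ supplies only the coordinates for the new one. The terms that are cut off have second derivatives $O(\eta)$, also after the cutoff.

We verify the supposition by induction on the updates. At the last visit of its parent, a cluster $c$ was left within $\eta(1+o(1))$ of its centre. Since then, neither $c$ nor its parent has been touched. By (N), $u_c$ has since moved no farther than the root value of the parent. Induction on the depth gives $|u_c-y_c|_{H_c}\le2(h+1)\eta$.

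The next update moves every root value by $O(\eta)$. Every evaluation of a cluster then takes place within $O(h\eta)$ of its new root value. By (N), the exact values of its children are within $O(h\eta)$ of their centres. These constants do not depend on $\lambda$, so the supposition holds when $\lambda$ is large enough.

Finally, each local minimization in a top-down evaluation has negligible error in its local norm. To first order, that norm dominates the $T$-norm of the change caused in the exact extension below the cluster. Summing over the clusters gives the assertion about $\hat u$. ∎

### 3.3. The nested iteration

We assign a *share* to each update. It is $s\tau$ for the first kind, and the oscillation for the second kind. A linear function $\langle b,\cdot\rangle$ with $b$ supported on $V_j$ and of sum zero decomposes uniquely as $\sum_af_a\cdot(u_v-u_{v'})$, over the tree edges within $V_j$. Here $\sum_a|f_a|^2/t_a=(|b|_T^*)^2$. We divide each term into as few equal updates of the third kind as possible, and divide the share $|f_a|^2/(2t_a)$ equally among them.

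A *perturbation of level $j$ and size $E$* is a sum $\pi$ of updates, with total share at most $E$, such that
$$-\langle\nabla\pi(u),x\rangle\le E+\tfrac12|x|_{\Sigma_j}^2\qquad\text{whenever }u,\,u+x\in\operatorname{int}Z. \tag{3.6}$$
Its updates of the third kind are understood to come from a single vector $b$. We note three facts.

- A perturbation of level $j$ is also one of level $j+1$.
- The function $\langle b,\cdot\rangle$ has level $j+1$ and size $\frac12(|b|_{P_j}^*)^2$, by (3.5).
- Any subsum of a perturbation satisfies (3.6) with $j=J$ and with its own total share as $E$. This follows from Lemma 2.4 and Young's inequality on each tree edge.

Let $g,u$ be the state and current point before $\pi$ is added. Define
$$\mathcal G(x)=A_jx+\nabla(g+\pi)(u+x)-\nabla g(u).$$
The next method moves the current point to $u+x$ with $\mathcal G(x)\approx0$. The matrix $P_j$ plays the role of the parameter matrix.

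**Method 3.10.** $\mathrm{Solve}(j,\pi)$.

*If $j=J$, perform the updates of $\pi$ one at a time. Otherwise let $x$ always denote the displacement since the beginning of this call, read on $V_j$ by Lemma 3.9, and proceed as follows.*

1. *Call $\mathrm{Solve}(j+1,\pi)$. Set $b=0$ and $y_0=0$.*
2. *For $t=0,1,\dots,k+\lceil pk\log m\rceil$:*
   - *Repeat $\lceil p\log m\rceil$ times: compute $b'=P_jy_t+R_jx$, call $\mathrm{Solve}(j+1,\langle b-b',\cdot\rangle)$, and set $b=b'$.*
   - *Set $x_t=x$ and $y_{t+1}=\theta_{t+1}x_t$, where $\theta_t=t/(t+1)$ for $t\le k$ and $\theta_t=1$ for $t>k$.*

The factors $\theta_t<1$ are needed to control the movement of the iterates. Without them our bound for the sum of the sizes would grow by a factor $k$ at every level.

**Lemma 3.11.** *Let $\pi$ have level $j$ and size $E\le m^{O(1)}$. After $\mathrm{Solve}(j,\pi)$, the state differs from $g+\pi$ by a linear function, and the following hold for the exact displacement $x$.*

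(a) *$|\mathcal G(x)|_{S_j}^*$ is negligible.*

(b) *If $j<J$, the call makes $\tilde O(k)$ calls of level $j+1$. Their sizes add up to $O((E+1)\log k)$.*

(c) *$|x|_{\Sigma_j}^2+\langle\nabla B(u+x)-\nabla B(u),x\rangle\le4(E+1)$. If $j=J$, the bound $2E$ holds.*

*Proof.* Since all barrier weights are at least $1$, (3.6) gives
$$\langle\mathcal G(x),x\rangle\ge\tfrac12|x|_{\Sigma_j}^2+\langle\nabla B(u+x)-\nabla B(u),x\rangle-E. \tag{3.7}$$
Thus (a) implies (c). For $j=J$ we have $\mathcal G(x)=0$. We now use downward induction, and write $P,R$ for $P_j,R_j$.

The operators $P+\mathcal G$ and $P+R+\mathcal G$ are bijective. Each is the sum of a monotone affine map and the gradient of a strictly convex barrier on a bounded set. Put
$$\Phi(b)=(P+R+\mathcal G)^{-1}b,\qquad \Pi(y)=(P+\mathcal G)^{-1}Py.$$
By (3.1) and (3.5), with $\alpha=1/(Ck)$,
$$|\Phi(b)-\Phi(b')|_P\le|b-b'|_P^*,\qquad |\Pi(y)-\Pi(y')|_P\le\frac{|y-y'|_P}{1+\alpha}. \tag{3.8}$$

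Adding assertion (a) over the inner calls made so far shows that $(P+R)x+\mathcal G(x)-b$ is negligible in $|\cdot|_P^*$. We first suppose that these errors and the reading errors vanish, so that $x=\Phi(b)$.

The inner loop is then the iteration $x\leftarrow\Phi(Py_t+Rx)$. It contracts by $1/4$, and its fixed point is $\Pi(y_t)$. We also disregard its negligible stopping error for the moment. For $t\ge1$, its first change of $b$ has norm $\Delta_t=|y_t-y_{t-1}|_P$, and the later changes decrease geometrically. For $t=0$ the first change is $O(\sqrt E)$, because (3.7) gives $|\Phi(0)|_P^2\le2E$. Hence the sizes of the inner calls add up to $O(E+\sum_t\Delta_t^2)$.

Pair $P(x_t-y_t)+\mathcal G(x_t)=0$ with $x_t$ and use (3.7). This gives $|x_t|_P^2\le|y_t|_P^2+2E$, and so
$$|x_t|_P^2\le2(t+1)E.$$
Next,
$$y_{t+1}-y_t=\theta_{t+1}(x_t-x_{t-1})+(\theta_{t+1}-\theta_t)x_{t-1}.$$
By (3.8), for $1\le t<k$,
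$$(t+2)\Delta_{t+1}\le(t+1)\Delta_t+\sqrt{2E/t}.$$
Since $\Delta_1\le\sqrt E$, summation gives $\Delta_t^2=O(E/t)$ for $t\le k$. The same identity gives $\Delta_{k+1}^2=O(E/k)$ and $\Delta_{t+1}\le\Delta_t/(1+\alpha)$ for $t>k$. Therefore $\sum_t\Delta_t^2=O(E\log k)$, which proves (b).

At the last step, $\mathcal G(x_t)=P(y_t-x_t)$ is negligible in $|\cdot|_P^*$. By (3.1), this proves (a).

The disregarded errors enter at $\tilde O(k)$ places and are propagated by the nonexpansive maps above. Their total effect is negligible. ∎

We can now bound the cost.

**Lemma 3.12.** *If $\pi$ has level $0$ and size $O(m)$ and consists of $O(km)$ updates, then $\mathrm{Solve}(0,\pi)$ costs $\tilde O(k^8m)$ operations.*

*Proof.* There are $\tilde O(k^j)$ calls of level $j$. By (3.4) and Lemma 3.11(b), the sum of $E+1$ over all calls is $\tilde O(km)$. There are $\tilde O(km)$ readings. A linear perturbation of size $E$ on $V_j$ has $O(k(|V_j|+E))$ updates, so there are $\tilde O(k^2m)$ updates and visits of touched clusters. It remains to count the other visits.

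Call an interval of consecutive updates a *window* if it is the duration of a call, or a dyadic block of updates inside a call of level $J$. In the latter case its level is $J$. Suppose that the current point moves from $u$ to $u'$ during a window $W$ of level $j$. For a cluster $c$ of level less than $j$ that is untouched during $W$, put
$$Q(c,W)=\big(\nabla G_c(u'_c)-\nabla G_c(u_c)\big)\cdot(u'_c-u_c)\ge0.$$

The derivatives with respect to the nonroot variables of $c$ vanish at both points. Hence $Q(c,W)$ is the sum of the corresponding expressions for the terms of $c$. The edges of $c$ belong to $T_0+\dots+T_{j-1}$, and each term belongs to $O(1)$ clusters. Lemma 3.11(c), which also applies to dyadic blocks, therefore gives
$$\sum_W\sum_cQ(c,W)=\tilde O(km). \tag{3.9}$$

Consider a visit of an untouched cluster $c$ of level $i$, and let $I$ be the interval since its preceding visit. The cluster is untouched throughout $I$. By (3.4), there are only $\tilde O(k^i|V_i|)=\tilde O(m)$ such pairs $(c,I)$ for which $I$ is not contained in one call of level $i$.

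In all other cases, $I$ is a disjoint union of $\tilde O(k)$ windows of level greater than $i$. During $I$ the value $u_c$ moves by at least $\eta/2$ in the norm of $H_c$. By Lemma 3.9 it stays in a ball on which $\nabla^2G_c\succeq\frac12H_c$. So one of these windows satisfies
$$Q(c,W)\ge\eta^2/\tilde O(k^2).$$
Different visits of $c$ give different windows. By (3.9), there are $\tilde O(k^5m)$ visits, each of cost $\tilde O(k^3)$. ∎

### 3.4. Proofs of the theorems

*Proof of Theorem 3.7.* We follow the path $Lu+q+\mu\nabla B(u)=0$. Until the last paragraph, $L$, $q$ and all matrices of the hierarchy are divided by the current $\mu$. This preserves (3.1) and (3.5). Put $r(u)=Lu+q+\nabla B(u)$.

*Start.* Take $\bar e$ from Lemma 2.4 and choose $\mu=\Gamma^{O(1)}$ so large that each block of $\langle r(\bar e),\cdot\rangle$ has oscillation $O(1)$ on $Z_v$. Set $\omega_v=1$ and $a=-T\bar e-\nabla B(\bar e)$, so that the current point is $\bar e$. Compute the matrices $H_c$ as Schur complements, and build the models from the bottom up.

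Call $\mathrm{Solve}(0,\langle r(\bar e),\cdot\rangle)$, using updates of the second kind. The size is $O(m)$, and $\mathcal G(x)=r(\bar e+x)$. After the call, $|r(u)|_S^*$ is negligible.

*Halving $\mu$.* Multiply $L$, $q$, $g$, the hierarchy and the models by $2$. The current point does not change. Visit all clusters, at a cost of $\tilde O(k^3m)$. Now $\omega_v=2$, and
$$r_0=Lu+q+2\nabla B(u)=(L-T)u+q-a$$
is negligible in $|\cdot|_S^*$. Reading $u$ gives $\hat r_0=(L-T)\hat u+q-a$. By (3.1), (3.5) and Lemma 3.9, $|\hat r_0-r_0|_S^*$ is negligible.

Call $\mathrm{Solve}(0,-B+\langle\hat r_0,\cdot\rangle)$, using updates of the first and third kinds. By Lemma 2.4 this perturbation has level $0$ and size $O(m)$. It restores $\omega_v=1$, and
$$\mathcal G(x)=r(u+x)+\hat r_0-r_0.$$
Thus the new residual is negligible, with a bound that does not depend on the number of earlier halvings.

*Stop.* Return to the original scaling. We have $Lu+q+\mu\nabla B(u)=\rho$ with $|\rho|_S^*\le\sqrt\mu$. Pair this equation with $u-u^*$, and use the inequality for $u^*$ and Lemma 2.4:
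$$|u-u^*|_S^2\le\sqrt\mu\,|u-u^*|_S+\mu s|V|.$$
Also $|\hat u-u|_S\le\sqrt\mu$. So $O(\log(\Gamma/\varepsilon))$ halvings suffice. By Lemma 3.12, each costs $\tilde O(m^{1+\delta})$. ∎

The next statement allows a nonlinear term that couples different blocks.

**Theorem 3.13.** *Fix $d$, $s$ and $\delta>0$. Let $A$ have $m$ nonzero entries, bounded by $\Gamma$, and a positive diagonal. Let it be diagonally dominant by rows and by columns with margins at least $1/\Gamma$, and put $S=\frac12(A+A^{\mathsf T})$. Let the $K_i$ be admissible. Let $\phi$ be a monotone map on $(\mathbb R^d)^n$ with $|\phi(0)|\le\Gamma$ and*
$$|\phi(z)-\phi(z')|_S^*\le\gamma|z-z'|_S$$
*for a known $\gamma\le\Gamma$. Then (1.1) can be solved to accuracy $\varepsilon$, with any fixed success probability below $1$, in $\tilde O((1+\gamma^2)m^{1+\delta})$ operations and $\tilde O(1+\gamma^2)$ evaluations of $\phi$.*

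*Proof.* The problem is strongly monotone, so it has a unique solution $z^*$, and $|z^*|\le\Gamma^{O(1)}$.

First let $\phi=q$ be constant. We use Gremban's doubling [21]. Take vertices $i^+,i^-$ for each $i$, and one more vertex $o$. Insert the following arcs:

- $i^\pm\to j^\pm$ if $a_{ij}<0$, and $i^\pm\to j^\mp$ if $a_{ij}>0$, with weight $|a_{ij}|$, for $j\ne i$;
- $i^\pm\to o$, weighted by the margin of row $i$;
- $o\to i^\pm$, weighted by the margin of column $i$.

The row margins and the column margins have the same sum, so this graph is Eulerian. Its Laplacian maps $(z,-z,0)$ to $(Az,-Az,0)$.

Use the vector $(q,-q,0)$ and the sets $K_i,-K_i,\mathbb R^d$, each intersected with a large ball of radius $\Gamma^{O(1)}$. This increases $s$ by $d+1$. The vector $(z^*,-z^*,0)$ solves the resulting problem, and Theorem 3.7 applies with a power of $\Gamma$ in place of $\Gamma$. Since every vertex is joined to $o$ with weight at least $1/\Gamma$, the differences $\hat u_{i^+}-\hat u_o$ give $z_i^*$ to the required accuracy.

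For general $\phi$, use an iteration of Zarantonello type [22]. Given $z$, let $z^+$ solve (1.1) with the matrix $A+\gamma^2S$ and the constant term $\phi(z)-\gamma^2Sz$. This matrix is again dominant by rows and columns, and its hierarchy is built only once. Monotonicity gives
$$(1+\gamma^2)|z^+-z^*|_S\le\big|\gamma^2S(z-z^*)-\phi(z)+\phi(z^*)\big|_S^*\le\sqrt{\gamma^4+\gamma^2}\;|z-z^*|_S.$$
The contraction factor is $\gamma/\sqrt{1+\gamma^2}$. Hence $\tilde O(1+\gamma^2)$ steps suffice, each computed to accuracy $\varepsilon\Gamma^{-O(1)}$. ∎

*Proof of Theorem 3.6.* Apply Lemma 2.1 to $\langle A\rangle$ and to its transpose. This gives positive vectors $v$ and $w$ with entries between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. Substitute $z_i=v_ix_i$ and multiply the $i$-th inequality by $w_i$.

The new matrix $(w_ia_{ij}v_j)$ has row margins at least $w_i/2$ and column margins at least $v_i/2$. Its symmetric part therefore satisfies
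$$|x|_S^2\ge\frac14\sum_i(v_i+w_i)|x_i|^2.$$
The new nonlinear term $w_i\phi_i(v_ix_i)$ is monotone and $\psi v_iw_i$-Lipschitz. Thus Theorem 3.13 applies, with a power of $\Gamma$ and with
$$\gamma=4\psi\max_iv_i\le6\psi\|\langle A\rangle^{-1}\|_\infty.\qquad∎$$

In comparison with earlier results, we make the following remarks.

- The theorems of [1, 4] give convergence for scalar unknowns. Theorem 3.6 bounds the total work, and the $\phi_i$ may be vector-valued and need not be gradients.
- The quantity $\psi\|\langle A\rangle^{-1}\|_\infty$ is an upper bound for the spectral radius that [4] requires to be less than $1$. Here it may have any size. It does enter the cost polynomially, so the bound is not almost linear for arbitrarily stiff $\phi$.
- For linear problems over second-order or semidefinite cones of fixed size, the factor $\sqrt n$ of interior point methods is replaced by $m^\delta$.

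## 4. Examples

The first example shows why scalar arguments based on the maximum principle do not extend to cones.

**Example 4.14.** Let $(Az)_i=z_i-z_{i-1}$ with $z_0=0$, and let $\phi=0$. Then $A$ is an $H_+$-matrix, and (1.1) says that $z_i$ is the projection of $z_{i-1}$ onto $K_i$. For $d=1$, translating every $K_i$ by at most $\tau$ moves every $z_i$ by at most $\tau$.

For $d=2$, choose unit vectors $a_i\perp z_{i-1}$ successively, and let $K_i=\{y:a_i\cdot y\ge\tau\}$. Then $z_i=z_{i-1}+\tau a_i$ and $|z_n|=\tau\sqrt n$. Translating each half-plane by $\tau$ to the cone $\{y:a_i\cdot y\ge0\}$ gives the solution $0$.

**Example 4.15.** Discretize $-\nu\Delta+b\cdot\nabla$ on the unit cube, with Dirichlet conditions, $\nu>0$ and $b_1\ge1$. Use central differences for diffusion and upwind differences for convection. The matrix $A$ is a nonsymmetric $M$-matrix with $m=O(n)$.

Applying $A$ to the first coordinate function gives a vector with entries at least $1$. Hence $\|A^{-1}\|_\infty\le1$. Impose a second-order cone constraint of fixed dimension at every node, and add a monotone $\psi$-Lipschitz reaction. By Theorem 3.6 the cost is $\tilde O((1+\psi^2)n^{1+\delta})$. The sizes of $\nu$ and $b$ enter only through logarithms.

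## 5. Conclusions

Complementarity problems coupled by an arbitrary $H_+$-matrix, with admissible spectrahedral blocks of fixed size, can be solved in $\tilde O(m^{1+\delta})$ operations for every fixed $\delta>0$. A blockwise monotone Lipschitz term adds the factor $O(1+\psi^2\|\langle A\rangle^{-1}\|_\infty^2)$.

This is a complexity result in real arithmetic. The constants and the powers of the logarithm grow rapidly with $d$ and $1/\delta$, and we make no claim of practical speed. It remains open whether the dependence on $\psi$ can be made logarithmic for vector-valued $\phi_i$, and whether the result extends to block $H$-matrices with general matrix-valued entries.
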